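\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\title{A Half-Space Proof That the Centric Set Transform Preserves $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
K{\l}opotek proved that an optimal $k$-means partition stays optimal when any part of a cluster is contracted towards the gravity center of that part. This note gives a proof in a few lines. The contracted dataset is a weighted average of renumbered copies of the original one, and the required inequality defines a half-space containing all these copies.
\end{abstract}

\section{Introduction}

This note gives a short proof of the main theorem of \cite{Klopotek:2022}, which states that the centric set transform preserves optimal $k$-means partitions. The theorem allows one to derive, from a single dataset with a known optimal clustering, many others with the same optimal clustering. Our proof needs only two facts:
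\begin{itemize}
\item the gravity center minimizes the sum of squared distances,
\item a half-space is convex.
\end{itemize}

Let us fix the notation. A dataset is a tuple $X=(\mathbf{x}_1,\dots,\mathbf{x}_m)$ of points of $\mathbb{R}^d$. We regard it as one vector of $\mathbb{R}^{dm}$, so that $\|X\|^2=\sum_i\|\mathbf{x}_i\|^2$. Coinciding points are thus counted with multiplicity, as they are in the proof in \cite{Klopotek:2022}. A \emph{$k$-partition} $\Gamma$ divides the indices $1,\dots,m$ into $k$ non-empty clusters. The gravity center of a non-empty set $A$ of indices is $\boldsymbol\mu(A)=\frac1{|A|}\sum_{i\in A}\mathbf{x}_i$. The \emph{center vector} of $\Gamma$ for $X$ is the tuple $M\in\mathbb{R}^{dm}$ whose $i$-th entry is the gravity center of the cluster containing $i$. The $k$-means cost is
\[
Q_X(\Gamma)=\sum_{A\in\Gamma}\sum_{i\in A}\|\mathbf{x}_i-\boldsymbol\mu(A)\|^2=\|X-M\|^2 ,
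\]
and $\Gamma$ is \emph{optimal} for $X$ if no $k$-partition has a lower cost. The first of the two facts says that, for every dataset $X$,
\begin{equation}\label{eq:center}
Q_X(\Gamma)\le\|X-C\|^2\quad\text{if the tuple $C$ is constant on each cluster of $\Gamma$.}
\end{equation}
It follows from the usual identity
$\sum_{i\in A}\|\mathbf{x}_i-\mathbf{c}\|^2=\sum_{i\in A}\|\mathbf{x}_i-\boldsymbol\mu(A)\|^2+|A|\,\|\boldsymbol\mu(A)-\mathbf{c}\|^2$.

Kleinberg's consistency axiom \cite{Kleinberg:2002} asks that a clustering survive whenever distances inside clusters shrink and distances between clusters grow. Since $k$-means violates it, K{\l}opotek and K{\l}opotek \cite{KK:discrepancy,KK:continuous} proposed \emph{centric consistency} instead: the clustering should survive the contraction of a whole cluster towards its gravity center. The following transform allows the contraction of any part of a cluster.

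\begin{definition}\cite{Klopotek:2022}
Let $P$ be a non-empty set of indices. The \emph{centric set transform} of $P$ by factor $\lambda$ turns $X$ into the dataset $X(\lambda)$ whose $i$-th entry is $\lambda\mathbf{x}_i+(1-\lambda)\boldsymbol\mu(P)$ for $i\in P$, and $\mathbf{x}_i$ for $i\notin P$.
\end{definition}

The factors treated in \cite{Klopotek:2022} are $0\le\lambda\le1$.

Section \ref{sec:related} reviews the earlier proofs. Section \ref{sec:proof} contains the theorem and its new proof. The examples of Section \ref{sec:examples} determine exactly which real factors $\lambda$ are admissible, and Section \ref{sec:final} concludes the note.

\section{Related Work}\label{sec:related}

K{\l}opotek and K{\l}opotek proved the theorem when $P$ is a whole cluster (see \cite{KK:discrepancy} and \cite[Theorem 34]{KK:continuous}), and for any subset of a cluster when $k=2$ \cite[Theorem 31]{KK:continuous}.

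K{\l}opotek \cite{Klopotek:2022} proved the general case. He intersects the clusters of a rival partition with $P$, with the rest of its cluster and with the other optimal clusters, and expands the difference of the two costs as a quadratic polynomial in $\lambda$. He then finds the sign of the leading coefficient, settles $\lambda=0$ by a separate reassignment argument, and interpolates between $\lambda=0$ and $\lambda=1$. Our proof shares the idea of interpolating between these two values, but needs none of the preceding steps.

Jourdain and Pag\`es \cite[Corollary 1.2]{JP:2022} obtained a more general result in quantization theory. An optimal quadratic quantizer of a probability measure remains optimal for every measure that lies, in the convex order, between the quantized measure and the original one. Theorem \ref{thm:main} below, and the case $\delta=0$ of Theorem \ref{thm:mix}, can be deduced by applying this to empirical measures. We therefore claim no novelty for those statements. Their proof rests on a characterization of optimal quantizers \cite[Proposition 1.1]{JP:2022}, derived through Wasserstein projections and the martingale couplings given by Strassen's theorem. None of these tools is needed here.

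Both of our ingredients are classical. A difference of squared distances to two fixed points is an affine function, which is why Voronoi cells are convex, see e.g.\ \cite{CRSW}. Writing an averaging operation as a convex combination of permutations is a basic device of majorization theory \cite{MOA:2011}. The contribution of this note is the observation that these two, applied to the whole dataset as a single vector, already prove the theorem.

\section{The Transformation Preserves the Clustering}\label{sec:proof}

\begin{theorem}\label{thm:main}\cite{Klopotek:2022}
Let $\Gamma_o=\{T,Z_2,\dots,Z_k\}$ be optimal for $X$. Let $X(\lambda)$ result from the centric set transform of a set $P\subseteq T$ by a factor $\lambda\in[0,1]$. Then $\Gamma_o$ is optimal for $X(\lambda)$.
\end{theorem}

\begin{proof}
Fix any $k$-partition $\Gamma$. Let $M$ and $C$ be the center vectors of $\Gamma_o$ and $\Gamma$ for the \emph{transformed} dataset $X(\lambda)$. We have to show that $X(\lambda)$ lies in
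\[
H=\{Y\in\mathbb{R}^{dm}:\ \|Y-M\|^2\le\|Y-C\|^2\}.
\]
The term $\|Y\|^2$ cancels, so $H$ is a half-space or the whole space, hence convex.

The transform keeps the sum of the points in $P$, so $M$ is also the center vector of $\Gamma_o$ for $X$. Let $Y$ arise from $X$ by permuting the entries indexed by $P$. This merely renumbers points inside the cluster $T$, so $\Gamma_o$ is optimal for $Y$, again with center vector $M$. Together with \eqref{eq:center} this gives
\begin{equation}\label{eq:chain}
\|Y-M\|^2=Q_Y(\Gamma_o)\le Q_Y(\Gamma)\le\|Y-C\|^2 .
\end{equation}
Thus $H$ contains all $|P|!$ such copies $Y$, including $X$ itself. By convexity it contains their average, which is $X(0)$, and hence also $\lambda X+(1-\lambda)X(0)=X(\lambda)$.
\end{proof}

The main theorem is now proved. The same argument gives somewhat more.

\begin{definition}
A \emph{$\Gamma_o$-renumbering} of $X$ is a dataset obtained by permuting the entries of $X$ inside each cluster of $\Gamma_o$. A \emph{$\Gamma_o$-mixture} of $X$ is a convex combination of $\Gamma_o$-renumberings of $X$.
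\end{definition}

\begin{theorem}\label{thm:mix}
Let $\Gamma_o$ be a $k$-partition and $\delta$ a real number such that $Q_X(\Gamma_o)+\delta\le Q_X(\Gamma)$ for all $k$-partitions $\Gamma\ne\Gamma_o$. Then the same inequalities hold for every $\Gamma_o$-mixture $X'$ of $X$. In particular, a unique optimum remains unique.
\end{theorem}

\begin{proof}
Fix $\Gamma\neq\Gamma_o$, and let $M$ and $C$ be the center vectors of $\Gamma_o$ and $\Gamma$ for $X'$. All $\Gamma_o$-mixtures have the same sums over the clusters of $\Gamma_o$, so $M$ is the center vector of $\Gamma_o$ for each of them. A $\Gamma_o$-renumbering $Y$ satisfies the hypothesis on $X$, because renumbering fixes $\Gamma_o$ and permutes the other $k$-partitions. As in \eqref{eq:chain}, we get $\|Y-M\|^2+\delta\le\|Y-C\|^2$. This inequality is affine in $Y$, so it holds for $X'$ too.
\end{proof}

\section{Examples}\label{sec:examples}

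Let $p=|P|\ge2$. The two examples below show that the conclusion of Theorem \ref{thm:main} holds for all datasets exactly when
\begin{equation}\label{eq:range}
-\frac1{p-1}\le\lambda\le1 .
\end{equation}

First let $Y_0=X,Y_1,\dots,Y_{p-1}$ be obtained by shifting cyclically the entries of $X$ indexed by $P$. Their average is $X(0)$, so
\[
X(\lambda)=\frac{1+(p-1)\lambda}{p}\,Y_0+\frac{1-\lambda}{p}\,(Y_1+\dots+Y_{p-1}).
\]
Under \eqref{eq:range} the weights are non-negative, and Theorem \ref{thm:mix} applies with $\delta=0$. For instance, taking $p=3$ and $\lambda=-1/2$, we may replace any three points of a cluster by the midpoints of the sides of their triangle.

Next take $k=2$ and a dataset on the line with $n$ points at $-1$, with $p-1$ points at $0$, and with $n$ points at $1$. Let $Z_2$ consist of the points at $1$ and let $T$ consist of the others. This partition and its mirror image both cost $n(p-1)/(n+p-1)<n$. They are optimal: sending each point to its nearest center shows that equal points may be kept together, and any other grouping of that kind joins the points at $-1$ with those at $1$, at a cost of at least $2n$.

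Let $P$ consist of the points at $0$ and one point at $-1$. The transform sends them to
\[
\frac{\lambda-1}{p}\qquad\text{and}\qquad-\frac{1+(p-1)\lambda}{p},
\]
respectively. If \eqref{eq:range} fails, one of these numbers is positive, and it does not depend on $n$. The two cluster centers stay at $-n/(n+p-1)$ and $1$, and their midpoint tends to $0$ as $n$ grows. For large $n$, some transformed point of $T$ is therefore strictly closer to the center of $Z_2$ than to its own. Moving it to $Z_2$ lowers the cost, so $\{T,Z_2\}$ is no longer optimal.

\section{Final Remarks}\label{sec:final}

The centric set transform preserves the optimal clustering because it is an average of renumberings inside a cluster. Renumbering cannot affect optimality, and once the centers are held fixed, the comparison of two partitions is affine in the data.

The argument is not tied to the Euclidean cost. Let $\varphi$ be a differentiable convex function on $\mathbb{R}^d$, and replace $\|\mathbf{x}-\mathbf{c}\|^2$ by the Bregman divergence $D(\mathbf{x},\mathbf{c})=\varphi(\mathbf{x})-\varphi(\mathbf{c})-\nabla\varphi(\mathbf{c})^T(\mathbf{x}-\mathbf{c})$, as in \cite{Banerjee:2005}. Then $D(\mathbf{x},\mathbf{c})-D(\mathbf{x},\mathbf{c}')$ is affine in $\mathbf{x}$, and
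\[
\sum_{i\in A}D(\mathbf{x}_i,\mathbf{c})-\sum_{i\in A}D(\mathbf{x}_i,\boldsymbol\mu(A))=|A|\,D(\boldsymbol\mu(A),\mathbf{c})\ge0 .
\]
So Theorems \ref{thm:main} and \ref{thm:mix} hold for this cost with the same proofs.

\end{document}
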